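# Riccati Elimination Approach to Robust Control: High Accuracy in Polynomial Time for a Fixed Number of Bounded Scalings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the feasibility problem for constantly scaled $H_\infty$ output feedback control, with rational data and with $m$ scaling parameters confined to a given box. Tuan, Apkarian, Hosoe and Tuy proved that their branch and bound algorithms for this nonconvex problem terminate outside a borderline case, but gave no bound on the number of iterations. The covering method of Yamada and Hara solves on the order of $\varepsilon^{-m/2}$ linear matrix inequalities to reach accuracy $\varepsilon$. We prove that, for each fixed $m$, the problem can be solved globally to accuracy $\varepsilon$ in the performance level with a number of bit operations polynomial in the size of the data and in $\log(1/\varepsilon)$. The plant order and the block sizes are arbitrary, and neither regularity of the plant nor a bound on the Lyapunov matrices is assumed. The degree of the polynomial grows rapidly with $m$. When $m$ is part of the input, we show that the same task is NP-hard, and W[1]-hard with respect to $m$.

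## 1 Introduction

Let a continuous-time plant of order $n$ be given by

$$G=\left[\begin{array}{c|cc}A&B_1&B_2\\ \hline C_1&D_{11}&D_{12}\\ C_2&D_{21}&0\end{array}\right],\tag{1}$$

and let its disturbance and performance channels, both of dimension $q$, be scaled by

$$\Sigma(x)=\mathrm{diag}(x_1I_{q_1},\dots,x_mI_{q_m},I_{q_{m+1}}),\qquad x\in[a,b],\quad 0<a_i<b_i.\tag{2}$$

Write $\mathcal K$ for the set of proper internally stabilizing controllers and $F_l(G,K)$ for the closed loop. Our subject is the following feasibility problem (FP).

*Given $\gamma>0$, find $x\in[a,b]$ and $K\in\mathcal K$ such that*

$$\|\Sigma(x)^{-1/2}F_l(G,K)\Sigma(x)^{1/2}\|_\infty<\gamma.\tag{3}$$

Let $g(x)$ be the infimum of the left side of (3) over $K\in\mathcal K$, and put $\gamma^*=\inf_{x\in[a,b]}g(x)$. For fixed $x$, the existence of $K$ is equivalent to a linear matrix inequality (LMI) in two symmetric matrices $Z_1,Z_2$. Both $\Sigma$ and $\Sigma^{-1}$ occur in this LMI, so the joint problem is nonconvex.

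Tuan, Apkarian, Hosoe and Tuy [14] solve FP by branch and bound in the space of $x$, with $Z_1,Z_2$ restricted to a bounded set. Their main results [14, Propositions 1–3] state that the algorithms terminate unless a certain optimal value is zero. A positive tolerance forces termination, but no iteration bound is given. The minimization of $\gamma$ is treated similarly in [15]. The best worst-case bound for FP known to us is that of the covering method of Yamada and Hara [16]. For tolerance $\varepsilon$ it solves on the order of

$$\varepsilon^{-m/2}\prod_{i=1}^m\ln(b_i/a_i)$$

LMIs (see [14, (43)]). This is exponential in the number of accuracy digits, even for $m=1$.

Algebraic methods avoid this dependence on $\varepsilon$, but their bounds are exponential in the plant order. General decision procedures [2] must treat all entries of $Z_1,Z_2$ as unknowns. Parametric spectral factorization [1] works with an algebraic function whose degree can be $2^n$. Polynomial bounds are available when the controller itself has a fixed number of effective parameters, as in the recent result of Liu [8] on static stabilization. That does not cover FP, where the controller is unrestricted.

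In this paper we obtain polynomial dependence on the plant and on the number of digits simultaneously. **For fixed $m$ and rational data, we either solve FP or certify that $\gamma^*\ge\gamma-\varepsilon$, in time polynomial in the size of the data and $\log(1/\varepsilon)$** (Theorem 1). We keep the box $[a,b]$ of [14] and remove the bound on $Z_1,Z_2$. The theorem allows singular plants and also covers full-block scalings with a fixed number of bounded parameters.

The proof has three parts. First, each synthesis LMI can be regularized into a Riccati inequality, whose largest solution is the best choice for the coupling condition. Second, these solutions can be approximated to many digits by polynomially many rational functions of $x$ of polynomial degree. Substituting them leaves polynomial inequalities in only $m$ unknowns. Third, polynomially many digits suffice for every plant.

Section 2 develops the elimination scheme for a general class of matrix inequalities. Section 3 applies it to FP. Section 4 gives lower bounds, and the Appendix proves the size estimate needed for singular plants.

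A prime denotes transposition, a star on a matrix or operator denotes its adjoint, and inequalities between symmetric matrices refer to definiteness. All input data are rational, and polynomials are encoded densely. Time means bit operations. A precision $2^{-s}$, $s\ge1$, contributes $s$ to the total input size $L$.

The symbol $\Lambda$ stands for a number $2^{p(L)}$, where the polynomial $p$ depends only on $m$ and may change between occurrences. When an estimate is used to choose a parameter, its $\Lambda$ is independent of that parameter.

## 2 Elimination Scheme and Complexity Issues

In Sections 2 and 3 the number $m$ is fixed. We use four standard facts.

**(F1)** Rational linear algebra takes polynomial time. So do products, compositions and determinants of polynomials in a fixed number of variables. The nonzero singular values of a rational matrix of polynomial size lie in $[1/\Lambda,\Lambda]$.

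**(F2)** The roots of a univariate rational polynomial, with multiplicities, can be approximated within $2^{-s}$ in polynomial time [11]. For a nonzero polynomial of polynomial size, the roots have modulus at most $\Lambda$, and distinct roots are at least $1/\Lambda$ apart [2].

**(F3)** Suppose two monic polynomials of degree $d$ have coefficients bounded by $B\ge1$, and corresponding coefficients differ by at most $\delta$. Then their roots can be paired at distances at most $4dB\delta^{1/d}$ [10, Appendix A].

**(F4)** For a family of rational polynomials in a fixed number of real variables, all attained sign vectors can be listed in polynomial time. For each attained sign vector without zeros, a rational point attaining it can be found in polynomial time (cylindrical decomposition [2]).

### 2.1 Simultaneous approximation of the roots of a parametric polynomial

The proof of the next lemma expands algebraic functions on discs whose radii are proportional to their distance from the singularities. This idea comes from Yomdin's analytic parametrizations [17]; see Binyamini and Novikov [3] for a theory in higher dimension. What we need is a construction of polynomial bit complexity that handles all roots at once.

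**Lemma 1** *Let $P(x,\lambda)\in\mathbb Q[x_1,\dots,x_m,\lambda]$ be monic of degree $d$ in $\lambda$, and let $s\ge1$. One can compute in polynomial time a list of $d$-tuples $(\ell_1,\dots,\ell_d)$ of polynomials in $x$, with Gaussian rational coefficients, having the following property. For every real $x$ with $\|x\|_\infty\le2^s$, some tuple satisfies*

$$|\ell_i(x)-\lambda_i|\le2^{-s},\qquad i=1,\dots,d,$$

*where $\lambda_1,\dots,\lambda_d$ is a suitable enumeration of the roots of $P(x,\cdot)$, with multiplicities.*

*Proof* We use induction on $m$. The case $m=0$ is (F2), and the case $d=1$ is trivial. Write $x=(y,t)$ with $t$ scalar.

We fix a point $(y,t)$ and construct a tuple that is accurate there. The point affects the construction only through six discrete choices. Each is made from a set of polynomial cardinality that can be generated without knowing the point. The list consists of the outcomes of all choices. We shall commit five errors, each at most $\varepsilon_1=2^{-s-3}$.

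*(a) Moving away from multiple roots.* Take $N=1+d\deg_tP$ and replace $P$ by $P-\kappa t^N$. By (F3), a suitable $\kappa=1/\Lambda$ moves the roots by at most $\varepsilon_1$. From now on $P$ denotes the new polynomial.

The discriminant of $\lambda^d+c_1\lambda^{d-1}+\dots+c_d$ consists of monomials $\prod c_i^{k_i}$ with $\sum ik_i=d(d-1)$, and it contains $\pm d^dc_d^{d-1}$. Here $\deg_tc_d=N$, while $\deg_tc_i<iN/d$ for $i<d$. Hence the discriminant of $P$ has the form

$$D(y,t)=c\prod_{l=1}^{e}(t-\rho_l(y)),\qquad e=N(d-1),\quad c=\pm d^d\kappa^{d-1}.\tag{4}$$

By (F3), choose $h=1/\Lambda$ so that changing $t$ by at most $3eh\le1$ moves the roots of $P$ by at most $\varepsilon_1$. Each $\rho_l$ is at distance less than $h$ from at most one of the points $t+3jh$, $0\le j\le e$. We can therefore choose $j$ so that $\hat t=t+3jh$ satisfies

$$h\le r:=\min_l|\hat t-\rho_l|\le\Lambda.$$

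*(b) A polynomial centre of expansion.* Choose the integer $k$ with $16\cdot2^k\le r<32\cdot2^k$. It lies in a range of polynomial length. Let $\rho$ be a root $\rho_l$ nearest to $\hat t$.

Apply the induction hypothesis to $D/c$, which is monic in $t$ and has $m-1$ parameters. From the resulting list choose a polynomial $\tilde\rho$ with $|\tilde\rho(y)-\rho|\le h/32$. Then $|\hat t-\mathrm{Re}\,\tilde\rho(y)|\le33\cdot2^k$. So we can choose an integer $j'$, $|j'|\le33$, for which the rational polynomial

$$t_0(y)=\mathrm{Re}\,\tilde\rho(y)+j'2^k$$

satisfies, at our point,

$$|\hat t-t_0|\le2^k,\qquad |t_0-\rho_l|\ge15\cdot2^k\ge h/3\quad\text{for all }l.\tag{5}$$

Real parts and conjugates of polynomials are taken coefficientwise.

*(c) Taylor expansion.* By (5), $D(y,\tau)\ne0$ on the complex disc $|\tau-t_0|\le2^{k+1}$. The roots $\lambda_i(\tau)$ of $P(y,\tau,\cdot)$ are therefore holomorphic on this disc, and they are bounded by $\Lambda$. By Cauchy's estimate, their Taylor polynomials of order $J$ at $t_0$ have error at most $\Lambda2^{-J}$ at $\hat t$. A polynomially bounded $J$ makes this at most $\varepsilon_1$.

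Put $\mathcal D=P_\lambda\partial_t-P_t\partial_\lambda$ and define

$$Q_1=-P_t,\qquad Q_{\nu+1}=P_\lambda\,\mathcal DQ_\nu-(2\nu-1)Q_\nu\,\mathcal DP_\lambda.$$

Implicit differentiation gives $\lambda_i^{(\nu)}=Q_\nu/P_\lambda^{2\nu-1}$. Each step of this recursion adds a polynomially bounded amount to the degree and to the coefficient length. Thus

$$T(y,t,\lambda,u)=\lambda P_\lambda^{2J}+\sum_{\nu=1}^JQ_\nu P_\lambda^{2J-2\nu+1}\frac{u^\nu}{\nu!}$$

is computable in polynomial time. The value of the $i$th Taylor polynomial at $\hat t$ is

$$\frac{T(y,t_0,\lambda_i(t_0),\hat t-t_0)}{P_\lambda(y,t_0,\lambda_i(t_0))^{2J}}.\tag{6}$$

The $d$ numbers $|P_\lambda(y,t_0,\lambda_i(t_0))|$ are at most $\Lambda$. Their product is $|D(y,t_0)|\ge|c|(h/3)^e$. Hence each is at least $1/\Lambda$.

*(d) A second use of induction.* The polynomial $P(y,t_0(y),\lambda)$ is monic in $\lambda$, has polynomial size, and has $m-1$ parameters. Apply the induction hypothesis to it, and choose a tuple with $|\mu_i(y)-\lambda_i(t_0)|\le2^{-s_1}$ for all $i$.

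By the lower bound in (c), a polynomially bounded $s_1$ has two consequences. Substituting $\mu_i(y)$ for $\lambda_i(t_0)$ changes (6) by at most $\varepsilon_1$. Also, the numbers $w_i=P_\lambda(y,t_0(y),\mu_i(y))$ have modulus at least $1/\Lambda$.

After this substitution, (6) has the form $U_i(y,t)/w(y)$, where the $U_i$ are polynomials and $w=\prod_i(w_i\bar w_i)^{2J}$. At our point $|U_i|\le\Lambda$ and $1/\Lambda\le w\le\Lambda$. Choose an integer $k'$ with $1/2\le2^{-k'}w\le1$, and put

$$\ell_i=2^{-k'}U_i\sum_{\nu=0}^{J'-1}(1-2^{-k'}w)^\nu.$$

Then $|\ell_i-U_i/w|\le\Lambda2^{-J'}\le\varepsilon_1$ for a polynomially bounded $J'$.

The total error is at most $5\varepsilon_1<2^{-s}$. The six choices were $j,k,\tilde\rho,j',(\mu_i)$ and $k'$. All other parameters can be fixed from the input alone. The construction makes polynomially many recursive calls on inputs of polynomial size, and the recursion depth is the constant $m$. □

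### 2.2 Riccati inequalities with a monotone coupling: REA

Consider the problem of finding $x\in[a,b]$, where $a_i<b_i$, and a symmetric matrix $Z$ of order $\bar n$ such that

$$\Phi(x,Z):=\begin{bmatrix}\mathcal AZ+Z\mathcal A'+\mathcal Q&Z\mathcal C'+\mathcal S\\ \mathcal CZ+\mathcal S'&-\mathcal R\end{bmatrix}<0,\qquad
\Psi(x,Z):=\Pi+\sum_i\mathcal E_iZ\mathcal E_i'>0.\tag{7}$$

All coefficient matrices are polynomials in $x$, and $\mathcal Q,\mathcal R,\Pi$ are symmetric. Given $\eta=2^{-s}$, call $x$ *$\eta$-feasible* if some $Z$ satisfies

$$\|Z\|\le1/\eta,\qquad \Phi(x,Z)\le-\eta I,\qquad \Psi(x,Z)\ge\eta I.\tag{8}$$

Put $\nu=\eta^3/4$ and

$$\hat A=\mathcal A+\mathcal S\mathcal R^{-1}\mathcal C,\qquad \hat W=\mathcal C'\mathcal R^{-1}\mathcal C+\nu I,\qquad \hat V=\mathcal Q+\mathcal S\mathcal R^{-1}\mathcal S'+\nu I.$$

Then the Hamiltonian matrix

$$H(x)=\det\mathcal R\cdot\begin{bmatrix}\hat A'&\hat W\\-\hat V&-\hat A\end{bmatrix}$$

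is polynomial in $x$. The next lemma is a quantitative form of the classical invariant subspace solution of the Riccati equation [18, Chapter 13].

**Lemma 2** *Let $x\in[a,b]$ be $\eta$-feasible. Then $H(x)$ has $\bar n$ eigenvalues with real part at most $-1/\Lambda$, and $\bar n$ with real part at least $1/\Lambda$. Let $\chi$ be the monic polynomial whose roots are the former, and split $\chi(H(x))$ into upper and lower $\bar n\times2\bar n$ blocks $X_1,X_2$. Then $X_1X_1'\ge I/\Lambda$. The matrix*

$$Z_+=X_2X_1'(X_1X_1')^{-1}\tag{9}$$

*is symmetric and satisfies $\|Z_+\|\le\Lambda$, $\Phi(x,Z_+)\le-I/\Lambda$ and $\Psi(x,Z_+)\ge\eta I$.*

*Proof* Let $Z_0$ satisfy (8). Then $\mathcal R\ge\eta I$, so $\hat A,\hat W,\hat V$ have norm at most $\Lambda$, and $r=\det\mathcal R$ lies in $[1/\Lambda,\Lambda]$. Define

$$\mathrm{Ric}(Z)=\hat AZ+Z\hat A'+Z\hat WZ+\hat V.$$

The Schur complement of $-\mathcal R$ in $\Phi(x,Z)$ is $\mathrm{Ric}(Z)-\nu(Z^2+I)$. At $Z_0$ it is at most $-\eta I$. Hence $Q_0:=-\mathrm{Ric}(Z_0)\ge(\eta/2)I$.

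Put $A_0=\hat A+Z_0\hat W$. The equation $\mathrm{Ric}(Z_0+Y)=0$ reads

$$A_0Y+YA_0'+Y\hat WY=Q_0.$$

This is the linear quadratic regulator equation with state matrix $-A_0'$ and with $\hat W,Q_0>0$, so it has a solution $Y>0$. Testing it on a top eigenvector of $Y$ gives $\nu\|Y\|^2\le\|Q_0\|+2\|A_0\|\|Y\|$. Thus $\|Y\|\le\Lambda$.

Set $Z_+=Z_0+Y$. Since $\Psi$ is monotone in $Z$, we have $\Psi(x,Z_+)\ge\eta I$. The Schur complement in $\Phi(x,Z_+)$ is at most $-\nu I$. The associated triangular congruence and its inverse have norm at most $\Lambda$, so $\Phi(x,Z_+)\le-I/\Lambda$.

The matrix $A_+=\hat A'+\hat WZ_+$ satisfies

$$A_+'Y+YA_+=Q_0+Y\hat WY\ge(\eta/2)I.$$

Its eigenvalues therefore have real part at least $\eta/(4\|Y\|)$. Moreover,

$$T^{-1}HT=r\begin{bmatrix}A_+&\hat W\\0&-A_+'\end{bmatrix},\qquad T=\begin{bmatrix}I&0\\Z_+&I\end{bmatrix}.$$

This proves the assertion about the eigenvalues and shows that $\chi$ is the characteristic polynomial of $-rA_+'$. By the Cayley–Hamilton theorem, the lower block row of $T^{-1}\chi(H)T$ vanishes. Consequently

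$$X_2=Z_+X_1,\qquad X_1\begin{bmatrix}I\\Z_+\end{bmatrix}=\chi(rA_+).$$

The determinant of $\chi(rA_+)$ is a product of $\bar n^2$ differences between an unstable and a stable eigenvalue of $H$. Its modulus is thus at least $1/\Lambda$, while $\|\chi(rA_+)\|\le\Lambda$. So the least singular value of $\chi(rA_+)$ is at least $1/\Lambda$. Therefore $X_1X_1'\ge I/\Lambda$, and (9) follows. □

We can now state the algorithm.

**Riccati elimination algorithm (REA).**

*Initialization.* Form $H(x)$ and $P(x,\lambda)=\det(\lambda I-H(x))$. Choose a polynomially bounded precision $s'$ as in the proof below, large enough that $[a,b]\subset[-2^{s'},2^{s'}]^m$.

*Step 1.* Apply Lemma 1 to $P$ with precision $s'$.

*Step 2.* For each tuple $(\ell_i)$, list the attained sign vectors of $(\mathrm{Re}\,\ell_i)$. For each sign vector whose set $\mathcal I$ of negative positions has $\bar n$ elements, form

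$$\tilde\chi(x,\lambda)=\mathrm{Re}\prod_{i\in\mathcal I}(\lambda-\ell_i(x)).$$

Split $\tilde\chi(x,H(x))$ into blocks $\tilde X_1,\tilde X_2$, and put $\Delta(x)=\det(\tilde X_1\tilde X_1')$. Unless $\Delta\equiv0$, record as a candidate the symmetric part $\tilde Z(x)$ of $\tilde X_2\tilde X_1'(\tilde X_1\tilde X_1')^{-1}$.

*Step 3.* For each candidate, test the system

$$a<x<b,\qquad \Delta(x)>0,\qquad \Delta(x)\Phi(x,\tilde Z(x))<0,\qquad \Delta(x)\Psi(x,\tilde Z(x))>0.\tag{10}$$

If one of these systems is solvable, return a rational solution $x$ together with $\tilde Z(x)$. Otherwise report failure.

**Proposition 1** *For fixed $m$, REA runs in polynomial time. Every returned pair satisfies (7) exactly. If REA reports failure, then no point of $[a,b]$ is $\eta$-feasible.*

*Proof* By Lemma 1, (F1) and (F4), there are polynomially many candidates, each computable in polynomial time. The matrices in (10) are polynomial in $x$. Taking leading principal minors turns (10) into strict polynomial inequalities in $m$ variables, to which (F4) applies. Any solution of (10) gives a solution of (7).

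Now let $x^0\in[a,b]$ be $\eta$-feasible. Some tuple approximates the eigenvalues of $H(x^0)$ within $2^{-s'}$. Once $2^{-s'}$ is below the spectral gap of Lemma 2, the sign vector at $x^0$ selects exactly the stable eigenvalues. Since $\chi$ is real, the corresponding $\tilde X_j(x^0)$ is within $\Lambda2^{-s'}$ of $X_j$.

We have $X_1X_1'\ge I/\Lambda$. So for $s'$ above a polynomial bound,

$$\Delta(x^0)>0,\qquad \|\tilde Z(x^0)-Z_+\|\le\Lambda2^{-s'}.$$

These estimates are uniform in $x^0$. In view of the margins in Lemma 2, a polynomially bounded $s'$ makes both matrix inequalities of (10) hold at $x^0$. By continuity, (10) holds at nearby interior points of the box. Hence REA does not fail. □

## 3 The Scaled Feasibility Problem

We allow more general scalings than (2). Let $\Sigma(x)$ be any symmetric polynomial matrix such that

$$\Sigma(x)\ge\sigma_0I\quad\text{for all }x\in[a,b],\tag{11}$$

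where $a_i<b_i$ and the rational number $\sigma_0>0$ is part of the input. For (2) one can take $\sigma_0=\min\{1,a_1,\dots,a_m\}$. Put

$$M_1(Z)=\begin{bmatrix}AZ+ZA'&ZC_1'&B_1\\C_1Z&-\gamma\Sigma&D_{11}\\B_1'&D_{11}'&-\gamma\Sigma^{-1}\end{bmatrix},\qquad U_1=\begin{bmatrix}B_2\\D_{12}\\0\end{bmatrix},$$

$$M_2(Z)=\begin{bmatrix}A'Z+ZA&ZB_1&C_1'\\B_1'Z&-\gamma\Sigma^{-1}&D_{11}'\\C_1&D_{11}&-\gamma\Sigma\end{bmatrix},\qquad U_2=\begin{bmatrix}C_2'\\D_{21}'\\0\end{bmatrix}.$$

Our starting point is the known synthesis criterion ([7]; see [14, Lemma 2] for the scaled form).

**Lemma 3** *For fixed $x$, some $K\in\mathcal K$ satisfies (3) if and only if there are symmetric $Z_1,Z_2$ with*

$$M_j(Z_j)<0\ \text{ on }\ker U_j'\quad(j=1,2),\qquad M_3(Z_1,Z_2):=\begin{bmatrix}Z_1&I\\I&Z_2\end{bmatrix}\ge0.\tag{12}$$

### 3.1 From a tolerance on $\gamma$ to bounded solutions

Proposition 1 requires a solution with controlled norm and margin. A tolerance on $\gamma$ provides one, even when $D_{12}$ or $D_{21}$ is rank deficient or the plant has zeros on the imaginary axis.

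**Lemma 4** *Let $\varepsilon=2^{-s}$. There are powers of two $\mu\le\Lambda$ and $\eta_0\ge1/\Lambda$, determined by $L$, with the following property. If $x\in[a,b]$ and $g(x)<\gamma-\varepsilon$, then some symmetric $Z_1,Z_2$ satisfy*

$$\|Z_j\|\le1/\eta_0,\qquad M_j(Z_j)-\mu U_jU_j'\le-\eta_0I\quad(j=1,2),\qquad M_3(Z_1,Z_2)\ge\eta_0I.$$

*Proof* *(a) A solution at a large level.* Since $\mathcal K$ is nonempty, $(A,B_2)$ is stabilizable. It has a stabilizing state feedback $F_0$ of polynomial size. Indeed, compute its controllable part $(A_c,B_c)$ by rational linear algebra, take an integer $\beta>\|A_c\|$ of polynomial size, and solve

$$(A_c+\beta I)Y+Y(A_c+\beta I)'=2B_cB_c'.$$

Then $Y>0$, and $-B_c'Y^{-1}$ stabilizes that part (Bass's formula).

Solving a Lyapunov equation and rescaling gives $Z_1^0$ with

$$2I\le Z_1^0\le\Lambda I,\qquad (A+B_2F_0)Z_1^0+Z_1^0(A+B_2F_0)'\le-2I.$$

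Replacing $(A,C_1)$ by $(A+B_2F_0,C_1+D_{12}F_0)$ does not change the quadratic form of $M_1$ on $\ker U_1'$. Also $\Sigma\ge I/\Lambda$ and $\Sigma^{-1}\ge I/\Lambda$. Hence $M_1(Z_1^0)\le-I$ on $\ker U_1'$ at some level $\gamma_0$ with $\gamma\le\gamma_0\le\Lambda$. Detectability gives $Z_2^0$ in the same way, and $M_3(Z_1^0,Z_2^0)\ge I$.

*(b) A margin.* By Lemma 3, (12) is solvable at level $\gamma-\varepsilon$. Take the convex combination of such a solution with $(Z_1^0,Z_2^0)$, giving the latter the weight $\theta=\varepsilon/\gamma_0<1$. The matrices are affine in $(Z_1,Z_2,\gamma)$, and the combined level is at most $\gamma$. At level $\gamma$ we therefore obtain

$$M_j(Z_j)\le-\theta I\ \text{ on }\ker U_j',\qquad M_3(Z_1,Z_2)\ge\theta I.$$

*(c) A norm bound.* Since $Z_2\ge\theta I$, the matrix

$$T=\tfrac\theta2I+(Z_2-\tfrac\theta2I)^{-1}$$

has norm at most $\Lambda$. The inequality $M_3(Z,Z_2)\ge\frac\theta2I$ is equivalent to $Z\ge T$. In particular $Z_1\ge T$.

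Let the columns of $N$ be a rational basis of $\ker U_1'$ of polynomial size, and put

$$E=N'\begin{bmatrix}I\\0\\0\end{bmatrix},\qquad F=N'\begin{bmatrix}A\\C_1\\0\end{bmatrix},\qquad Q=-N'M_1(T)N-\theta N'N.$$

Then $\|Q\|\le\Lambda$, and $Y=Z_1-T\ge0$ satisfies $EYF'+FYE'\le Q$. Apply Lemma 5 of the Appendix with a tolerance $1/\Lambda\le\frac\theta2\lambda_{\min}(N'N)$. It yields a new $Z_1\ge T$, of norm at most $\Lambda$, with $M_1(Z_1)\le-\frac\theta2I$ on $\ker U_1'$.

All three margins are now at least $\theta/2$. Repeat the argument for $Z_2$, with $\theta/2$ in place of $\theta$. Both matrices then have norm at most $\Lambda$, and all margins are at least $\theta_1=\theta/4$.

*(d) Removing the kernels.* Let $\|M_j(Z_j)\|\le B\le\Lambda$. Split $v=v_0+v_1$ with $v_0\in\ker U_j'$ and $v_1\perp\ker U_j'$. Then

$$v'M_j(Z_j)v\le-\tfrac{\theta_1}2|v_0|^2+(B+2B^2/\theta_1)|v_1|^2.$$

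By (F1), $|U_j'v|\ge|v_1|/\Lambda$. So $M_j(Z_j)-\mu U_jU_j'\le-\frac{\theta_1}2I$ for all $\mu$ above a bound $\Lambda$. All the bounds used depend only on $L$. □

### 3.2 REA for FP

**Theorem 1** *Fix $m$. Let a rational plant (1), a polynomial scaling satisfying (11) on a rational box, a rational $\gamma>0$, and $\varepsilon=2^{-s}$ be given. There is a deterministic algorithm, running in time polynomial in the size of these data and in $s$, which does one of the following:*

*(i) it returns a rational $x\in[a,b]$ and a controller $K\in\mathcal K$, with a rational realization of order $n$, satisfying (3);*

*(ii) it correctly concludes that $\gamma^*\ge\gamma-\varepsilon$.*

*Proof* Take $\mu$ from Lemma 4. For $j=1,2$, the matrix

$$\det\Sigma(x)\,\big(M_j(Z_j)-\mu U_jU_j'\big)\tag{13}$$

has the form of $\Phi$ in (7), with coefficients polynomial in $x$. Take block diagonal sums of the corresponding coefficients. This defines a single $\Phi(x,Z)$ with $Z$ of order $2n$.

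Let $Z_1,Z_2$ be the diagonal blocks of $Z$, and put $\Psi(x,Z)=M_3(Z_1,Z_2)$. This has the required form, with $\mathcal E_1=\mathrm{diag}(I,0)$ and $\mathcal E_2=\mathrm{diag}(0,I)$.

We have $\det\Sigma(x)\ge\sigma_0^q$. Taking $Z=\mathrm{diag}(Z_1,Z_2)$ in Lemma 4 shows that every $x\in[a,b]$ with $g(x)<\gamma-\varepsilon$ is $\eta$-feasible, for some $\eta=1/\Lambda$ determined by $L$. Run REA with this $\eta$. If it fails, (ii) holds by Proposition 1.

Otherwise it returns rational $x$ and $Z$. The matrices (13) are principal submatrices of $\Phi(x,Z)$. So the diagonal blocks of $Z$ satisfy (12), with $M_3>0$. It remains to check that the controller construction of [7] can be performed in rational arithmetic.

Put $S=Z_2-Z_1^{-1}>0$ and $X=\begin{bmatrix}Z_2&S\\S&S\end{bmatrix}>0$. The upper left blocks of $X$ and $X^{-1}$ are $Z_2$ and $Z_1$. With Lyapunov matrix $X$, the scaled bounded real inequality for the closed loop is

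$$\Xi+V_1'\hat KV_2+V_2'\hat K'V_1<0.\tag{14}$$

Here $\hat K$ collects the four matrices of a controller of order $n$, and $\Xi,V_1,V_2$ are rational. As shown in [7], the first two conditions of (12) say that $\Xi<0$ on $\ker V_1$ and on $\ker V_2$.

Choose a rational basis in four groups. The first spans $\ker V_1\cap\ker V_2$, the first two span $\ker V_2$, and the first and third span $\ker V_1$. In this basis the blocks of $V_1'\hat KV_2$ in rows 2, 4 and columns 3, 4 can be prescribed freely, and its other blocks vanish.

Make block $(2,3)$ of (14) equal to $\Xi_{21}\Xi_{11}^{-1}\Xi_{13}$. A Schur complement then shows that the leading $3\times3$ block matrix is negative definite. Finally, choose block $(4,4)$ so that the remaining Schur complement is $-I$. These operations take polynomial time, and (14) gives internal stability and (3). □

**Corollary 1** *Under the assumptions of Theorem 1, the following hold.*

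*(i) If the plant is stabilizable and detectable, one can compute in polynomial time an interval of length at most $\varepsilon$ containing $\gamma^*$, and a pair $(x,K)$ whose scaled norm is at most $\gamma^*+\varepsilon$.*

*(ii) If $\gamma\ne\gamma^*$, then FP can be decided without a tolerance, in time polynomial in the size of the data and $\log(2+1/|\gamma-\gamma^*|)$.*

*Proof* (i) Part (a) of the proof of Lemma 4 gives $\gamma^*\le\Lambda$. So Theorem 1 provides an initial design and an initial interval. Apply the theorem repeatedly at the midpoint, with tolerance $\varepsilon/4$. An interval of length $l$ is replaced by one of length at most $l/2+\varepsilon/4$, and a design below its upper endpoint is always available. Polynomially many steps suffice.

(ii) For $s=1,2,\dots$, apply Theorem 1 with tolerance $2^{-s}$ at the two levels $\gamma$ and $\gamma+2^{-s}$. Outcome (i) at the first level solves FP. Outcome (ii) at the second proves infeasibility. One of these must occur once $2^{-s}<|\gamma-\gamma^*|$. □

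**Remark 1.** The algorithms of [14] apply to an arbitrary LMI in $(Z,x,y)$ with side conditions $x_iy_i=1$, whereas Theorem 1 uses the structure of (12). Some structure is necessary unless P = NP. Matsui [9] proved that minimizing a product $z_1z_2$ of two positive linear functions over a polytope is NP-hard, and $z_1z_2\le c$ can be written as $z_1\le x$, $z_2\le cy$, $xy=1$. Bilinear problems with one complicating variable are likewise NP-hard [4].

**Remark 2.** Without parameters, the bit complexity of the closely related spectral factorization problem was studied by Dey, Kannan, Ryder and Srivastava [5]. Accurate evaluation at individual scalings does not by itself give a fast global search. Lemma 1 supplies approximations that together cover all scalings in the box.

### 3.3 Dynamic scalings

The same method applies to the problem addressed by $D$-$K$ iteration when the scalings range over an affine family of fixed dimension.

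**Corollary 2** *Fix $m$. Let $\Omega(x)=\Omega_0+\sum_{i=1}^mx_i\Omega_i$, where the $q\times q$ transfer matrices $\Omega_i$ are given by rational realizations with Hurwitz state matrices. Suppose that, for all $x\in[a,b]$, the inverse $\Omega(x)^{-1}$ is proper and stable with $\|\Omega(x)^{-1}\|_\infty\le c$, where $c$ is part of the input. Then Theorem 1 holds for the criterion $\|\Omega(x)^{-1}F_l(G,K)\Omega(x)\|_\infty$, with a controller of the order of the scaled plant.*

*Proof* Define $g$ and $\gamma^*$ using the new criterion. The Lyapunov argument in part (a) of the proof of Lemma 4 gives $\|\Omega_i\|_\infty\le\Lambda$. Hence

$$g(\tilde x)\le(1+\Lambda|x-\tilde x|)^2g(x),\qquad x,\tilde x\in[a,b].$$

If $\gamma^*<\gamma-\varepsilon$, there is therefore a rational $\tilde x\in[a,b]$ of polynomial size with $g(\tilde x)<\gamma-\varepsilon/2$.

Let $\omega(x)$ be the determinant of the feedthrough matrix of $\Omega(x)$, so that $|\omega(x)|\ge c^{-q}$. Series connection gives a realization of the scaled plant whose entries are polynomials in $x$ divided by $\omega(x)$. The added modes are stable and lie outside the feedback loop, so $\mathcal K$ is unchanged.

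Apply Lemma 4 to this plant at $\tilde x$, with $\Sigma=I$ and tolerance $\varepsilon/2$. The resulting bounds depend only on $L$, so $\tilde x$ need not be known. Now repeat the proof of Theorem 1, with $\omega(x)^2$ in place of $\det\Sigma(x)$ in (13). □

## 4 Lower Bounds

### 4.1 Dependence on the number of scalings

Constant plants suffice in this section; a decoupled stable state can be added if desired. For such plants dynamic controllers give no advantage, as one sees by evaluating the closed loop at infinity.

Given vectors $c\ne0$ and $e$, the plant

$$D_{11}=\frac{ce'}{c'c},\qquad D_{12}=I-\frac{cc'}{c'c},\qquad D_{21}=I\tag{15}$$

achieves exactly the constant closed loops $T$ with $c'T=e'$. Minimizing the scaled norm for this plant and for its transpose gives, respectively,

$$g^2=\frac{e'\Sigma e}{c'\Sigma c}\qquad\text{and}\qquad g^2=\frac{e'\Sigma^{-1}e}{c'\Sigma^{-1}c}.\tag{16}$$

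For a direct sum of constant plants, $g$ is the maximum of the individual values. Indeed, the norm of a matrix is at least that of each diagonal block, and block diagonal controllers attain this bound.

**Proposition 2** *There is an absolute rational constant $c_0>0$ with the following property. From a graph on $N$ vertices and an integer $2\le k\le N$, one can construct in polynomial time a plant and a scaling (2), with $m=2k$, such that $\gamma^*\le1$ if the graph has a clique of size $k$, and $\gamma^*\ge1+c_0N^{-10}$ otherwise.*

*Consequently, when $m$ is part of the input, the task of Theorem 1 cannot be performed in polynomial time unless* P = NP. *It cannot be performed in time $f(m)L^{O(1)}$, with $f$ computable, unless* FPT = W[1].

*Proof* For $i=1,\dots,k$, take scalings $x_i\in[\frac1{N+1},\frac12]$ and $\bar x_i\in[\frac12,\frac N{N+1}]$. Put

$$\alpha_i=1/x_i-1,\qquad \beta_i=1/\bar x_i-1,\qquad f_{i,v}=\alpha_i+v^2\beta_i-2v.$$

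Consider the inequalities

$$1\le x_i+\bar x_i,\tag{17}$$

$$2v+1\le\alpha_i+v(v+1)\beta_i,\qquad v=1,\dots,N-1,\tag{18}$$

$$1\le N(f_{i,v}+f_{j,w}),\qquad i<j,\tag{19}$$

where (19) is imposed for all ordered pairs of equal or nonadjacent vertices $v,w\in\{1,\dots,N\}$.

Move all constants to the left. Each left side becomes a positive integer $O(N^3)$. Each right side becomes a combination of either scalings or reciprocal scalings, with positive integer coefficients $O(N^3)$.

For each inequality, take as many channels with scaling 1 as its left side specifies, and let $e$ be their indicator vector. For each term on the right, take as many channels with that scaling as its coefficient specifies, and let $c$ be the indicator vector of all these channels. Use (15) for (17), and its transpose for (18) and (19). Form the direct sum and permute the channels into the form (2). By (16), $g^2$ is the largest ratio of a left side to its right side.

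If $v_1,\dots,v_k$ is a clique, take $(\alpha_i,\beta_i)=(v_i,1/v_i)$. Then (17) is an equality, and (18) reduces to $(v_i-v)(v_i-v-1)\ge0$. Since $f_{i,v}=(v_i-v)^2/v_i$, (19) holds as well. Thus $\gamma^*\le1$.

Conversely, suppose $g<1+c_0N^{-10}$ at some point of the box. Then (17)–(19) hold up to an additive error $\delta=O(c_0N^{-7})$. From (17),

$$\alpha_i\beta_i\le1+2(N+1)\delta.$$

Choose $v\in\{1,\dots,N-1\}$ with $v\le\alpha_i\le v+1$. Together with (18), this gives

$$\frac{(\alpha_i-v)(v+1-\alpha_i)}{\alpha_i}-\delta\le v(v+1)\Big(\beta_i-\frac1{\alpha_i}\Big)\le O(N^3\delta).$$

Hence $(\alpha_i,\beta_i)$ is within $O(N^4\delta)$ of $(v_i,1/v_i)$ for some vertex $v_i$, and $f_{i,v_i}=O(N^6\delta)$. If $v_i,v_j$ were equal or nonadjacent for some $i<j$, then (19) would give $1-\delta\le O(N^7\delta)=O(c_0)$. This is false for small $c_0$, so the $v_i$ form a clique.

Solving the task of Theorem 1 with $\gamma=1+c_0N^{-10}$ and an inverse polynomial tolerance $\varepsilon<c_0N^{-10}$ therefore decides the clique problem. That problem is NP-hard, and W[1]-hard with parameter $k$ [6]. □

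### 4.2 Comparison with branch and bound

A small example shows that the algorithms of [14] do not have the termination rate of Corollary 1(ii). Take $m=2$ and $[a,b]=[1,2]^2$. Use (15) with $e=(1,0)'$ and $c=(0,1)'$, on channels scaled by $x_1,x_2$. Add its transpose and one idle channel with scaling 1. Then $g^2=\max\{x_1/x_2,x_2/x_1\}$, so $\gamma^*=1$.

Following [14], replace $1/x_i$ in (12) by a variable $y_i$. For positive $x,y$, the LMIs reduce to

$$\gamma^2x_2y_1>1,\qquad\gamma^2x_1y_2>1.\tag{20}$$

Let $\gamma=1-\varepsilon$ with $0<\varepsilon\le1/2$, so that FP is infeasible. Suppose a partition set contains $(p,p)$ and $(r,r)$. Every convex relaxation of $x_iy_i=1$ over that set contains the midpoint of the two corresponding points $(x,y)$. At this midpoint,

$$x_iy_j=1+\frac{(p-r)^2}{4pr}\ge1+\frac{(p-r)^2}{16}.$$

If $|p-r|>4\sqrt{\gamma^{-2}-1}$, the midpoint satisfies (20), and the set cannot be discarded. The discarded sets must cover the diagonal of the box. Hence a proof of infeasibility by such relaxations needs at least a constant times $\varepsilon^{-1/2}$ partition sets, whatever the subdivision rule.

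## 5 Conclusion

For a fixed number of scaling parameters in a given box, globally optimal scaled $H_\infty$ performance can be approached to accuracy $\varepsilon$ in time polynomial in the size of the rational data and in $\log(1/\varepsilon)$. This holds for every stabilizable and detectable plant, regular or singular. The exponent must depend on the number of parameters unless FPT = W[1].

The exponent obtained from Lemma 1 is large, and we make no claim that REA is competitive in numerical practice. We have not shown that the borderline case $\gamma=\gamma^*$ can be recognized in polynomial time, or that the box can be removed.

## Appendix

Solutions of general LMIs can be doubly exponentially large. The next lemma shows that, for inequalities of Lyapunov type, a small tolerance excludes this. The factorization in part (b) is in the spirit of Rantzer's proof of the Kalman–Yakubovich–Popov lemma [12]. Part (c) uses the standard isometric dilation of a contraction [13].

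**Lemma 5** *Let $E,F$ be rational $p\times n$ matrices, let $s\ge1$, and let $L$ be their size plus $s$. Let $Q$ be real symmetric with $\|Q\|\le2^s$. If $EY_0F'+FY_0E'\le Q$ for some $Y_0\ge0$, then there is $Y\ge0$ with*

$$EYF'+FYE'\le Q+2^{-s}I,\qquad\mathrm{tr}\,Y\le\Lambda.$$

*Proof* Suppose no $Y\ge0$ with $\mathrm{tr}\,Y\le R$ satisfies the matrix inequality. The minimax theorem gives $W\ge0$, with $\mathrm{tr}\,W=1$, such that

$$\mathrm{tr}(WQ)+2^{-s}<R\min\{0,\lambda_{\min}(E'WF+F'WE)\}.$$

Put $M=(E-F)'$, $N=(E+F)'$ and $\delta^2=2^{s+1}/R$. Then

$$\mathrm{tr}(WQ)<-2^{-s},\qquad MWM'\le NWN'+\delta^2I.\tag{21}$$

For a suitable $\delta=1/\Lambda$, we shall construct a Hermitian $\tilde W\ge0$ with

$$M\tilde WM'\le N\tilde WN',\qquad\|\tilde W-W\|\le4^{-s}/p.\tag{22}$$

This is a contradiction. The second condition gives $\mathrm{tr}(\tilde WQ)<0$, whereas the first gives

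$$\mathrm{tr}(\tilde WQ)\ge\mathrm{tr}\big(Y_0(E'\tilde WF+F'\tilde WE)\big)\ge0.$$

*(a) Reduction of the pencil.* Put $S(z)=M-zN$. If $S=0$, take $\tilde W=W$. Otherwise let $\mathcal M$ be the $\mathbb Q[z]$-module generated by the rows of $S$, and let $\mathcal M_i$ be the space of its elements of degree at most $i$.

Ordinary row reduction of $S$ takes at most $2n$ steps, since each step lowers the degree of a row or annihilates it. The multipliers in each step have degree at most one. The outcome is a row-reduced basis of $\mathcal M$, in which elements of $\mathcal M_1$ have coefficients of degree at most one. Thus every element of $\mathcal M_1$ equals $uS$ for a polynomial row $u$ of degree at most $2n+1$.

Rational linear algebra now gives a basis of $\mathcal M_0$ and a basis of a complement of $\mathcal M_0+z\mathcal M_0$ in $\mathcal M_1$, with multipliers $u$ of polynomial size. Stack these rows into a matrix $\hat S=US$. They generate $\mathcal M$, so $S$ is a polynomial left multiple of $\hat S$. Their leading coefficients are independent, since a dependence would put a nonzero element of the complement in $\mathcal M_0+z\mathcal M_0$. Hence $\hat S$ has full row rank over $\mathbb Q(z)$.

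A nonzero maximal minor $\phi$ of $\hat S$, and the corresponding adjugate, give a polynomial matrix $\Gamma$ with

$$\hat S\Gamma=\phi I,\qquad\deg\phi\le n.$$

All of $U,\Gamma,\phi$ have polynomial size.

Apply (F2) to $\phi(z)z^{\deg\phi}\phi(1/z)$ and its pairs of roots $\zeta,1/\bar\zeta$. It follows that the zeros of $\phi$ off the unit circle are at distance at least $\tau_0=1/\Lambda$ from it. Next let $\zeta$ be a zero of $\phi$ on the circle, and let $\psi$ be a minor of $S$ with $\psi(\zeta)\ne0$. Applying (F2) to $\phi\psi$ gives $|\psi(\zeta)|\ge1/\Lambda$. Therefore the nonzero singular values of $S(\zeta)$ are at least $1/\Lambda$.

*(b) Eigenvalues near zeros on the circle.* Let $V=W^{1/2}$. By (21), $MV$ equals $[NV\ \ \delta I]$ times a contraction. Hence there is a square matrix $\Theta$ with

$$\|\Theta\|\le1,\qquad\|MV-NV\Theta\|\le\delta.$$

Fix $0<\tau\le\tau_0$. Multiplying $V$ on the right by a unitary matrix, we may assume that $\Theta$ is upper triangular, and that its eigenvalues within $\tau$ of a zero of $\phi$ on the circle come last. We still have $W=VV^*$ and $\|V\|\le1$. Split $V=[V_1\ V_2]$ accordingly, and let $\Theta_1$ be the leading block of $\Theta$. Then

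$$\|MV_1-NV_1\Theta_1\|\le\delta.\tag{23}$$

Let $v_j$ be a column of $V_2$, with $|\Theta_{jj}-\zeta|\le\tau$ for a zero $\zeta$ on the circle. Since $\Theta$ is a contraction,

$$\sum_{i<j}|\Theta_{ij}|^2\le1-|\Theta_{jj}|^2\le2\tau.$$

Thus $|S(\zeta)v_j|\le\delta+\Lambda\sqrt\tau$. Project each such column orthogonally onto the corresponding $\ker S(\zeta)$. By (a), the resulting matrix $\tilde V_2$ satisfies

$$\|\tilde V_2-V_2\|\le\Lambda(\delta+\sqrt\tau),\qquad M\tilde V_2\tilde V_2^*M'=N\tilde V_2\tilde V_2^*N'.\tag{24}$$

*(c) The remaining eigenvalues.* If $V_1$ is empty, omit this part. Otherwise define, on square summable sequences of vectors,

$$T(h_0,h_1,\dots)=\big(\Theta_1h_0,\,(I-\Theta_1^*\Theta_1)^{1/2}h_0,\,h_1,\dots\big),\qquad J(h_0,h_1,\dots)=h_0.$$

Then $T$ is an isometry, $JT=\Theta_1J$ and $JJ^*=I$. For a matrix polynomial $P=\sum P_iz^i$ and an operator $X$ defined on this sequence space, write $P\cdot X=\sum P_iXT^i$. We have $(P_1P_2)\cdot X=P_1\cdot(P_2\cdot X)$ for any two matrix polynomials of compatible sizes. By (23),

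$$\hat S\cdot(V_1J)=U\cdot\big((MV_1-NV_1\Theta_1)J\big)=\Delta J$$

for a matrix $\Delta$ with $\|\Delta\|\le\Lambda\delta$.

Factor $\phi=\phi_-\phi_+$, where $\phi_-$ is monic and contains exactly the zeros in the open unit disc. For each such zero, $|(T-\zeta I)h|\ge\tau_0|h|$. So $\phi_-(T)$ has a left inverse $T^\#$ of norm at most $\Lambda$.

The spectrum of $\Theta_1$ is at distance at least $\tau$ from the zeros of $\phi_+$. Bounding the inverse of each linear factor by means of its determinant gives $\|\phi_+(\Theta_1)^{-1}\|\le\Lambda\tau^{-np}$. Put

$$X=\Delta\,\phi_+(\Theta_1)^{-1}JT^\#,\qquad\tilde V_1=V_1J-\Gamma\cdot X.$$

Then $X\phi(T)=\Delta J$, so $\hat S\cdot\tilde V_1=0$. Since $S$ is a left multiple of $\hat S$, also $S\cdot\tilde V_1=0$, that is, $M\tilde V_1=N\tilde V_1T$. Therefore

$$\|\tilde V_1-V_1J\|\le\Lambda\tau^{-np}\delta,\qquad M\tilde V_1\tilde V_1^*M'\le N\tilde V_1\tilde V_1^*N'.\tag{25}$$

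*(d) Choice of the parameters.* Put $\tilde W=\tilde V_1\tilde V_1^*+\tilde V_2\tilde V_2^*$. By (24) and (25), it satisfies the first condition of (22). We also have

$$W=(V_1J)(V_1J)^*+V_2V_2^*.$$

The constants in (24) and (25) are independent of $W,\tau,\delta$. First choose $\tau=1/\Lambda$ small enough, and then choose $\delta=1/\Lambda$ small enough, to obtain the second condition of (22). The corresponding $R=2^{s+1}/\delta^2$ is at most $\Lambda$. □
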